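\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\J{\mathcal{J}}
\def\uJ{\underline{\mathcal{J}}}
\def\uL{\underline{L}}
\def\e{\epsilon}
\def\ii{\mathbf{i}}
\def\one{\mathbf{1}}

\begin{document}

\title{Necessary and Sufficient Conditions for Combined Fractional
Variational Problems of Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tavares, Almeida and Torres obtained Euler--Lagrange equations and transversality conditions for higher-order problems with combined Caputo derivatives of variable order and free terminal time. Under an independence condition on the orders of the right derivatives, we replace these necessary conditions by necessary and sufficient ones. If every derivative has a nonzero right part, minimizers must minimize the Lagrangian pointwise in the state and in all the derivatives, and the infimum is given by an explicit formula. No convexity or growth is assumed. Independence holds for generic continuous orders and for nonresonant analytic orders, and we characterize it for continuous orders that depend on the current time only. Problems with delay are also treated. Examples show that the conclusions can fail for resonant orders and for a single order of class $C^\infty$.
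\end{abstract}

\section{Introduction}

Fractional derivatives whose order varies with time go back to Samko and Ross \cite{SR}, and variational problems with fractional derivatives to Riewe \cite{Riewe}. The combined Caputo derivative of Malinowska and Torres \cite{MT} is a weighted sum of a left derivative, which depends on the past of a curve, and a right derivative, which depends on its future.

Tavares, Almeida and Torres brought these notions together, first for orders in $(0,1)$ \cite{TAT15} and then for higher orders \cite{TAT}; see also \cite{ATT}. They minimize
\begin{equation}\label{J}
\J(x,T)=\int_a^T L\bigl(t,x(t),D_1x(t),\ldots,D_nx(t)\bigr)\,dt+\phi(T,x(T)),
\end{equation}
where $T\in[a,b]$ is free and $D_i$ is a combined Caputo derivative on $[a,b]$, with left order $\alpha_i(\cdot,\cdot)$ and right order $\beta_i(\cdot,\cdot)$ in $(i-1,i)$. Their main result \cite[Theorem~3.1]{TAT} consists of a fractional Euler--Lagrange equation on $[a,T]$, a second equation on $[T,b]$, and $2n+1$ transversality conditions. For a left Caputo derivative of constant order, later work added the Legendre condition \cite{BF,YYM1} and the Weierstrass condition \cite{YYM2}. None of these necessary conditions characterizes minimizers without further assumptions such as convexity.

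Our goal is such a characterization for \eqref{J}. We assume that the right orders are \emph{independent} (Definition~\ref{def:ind}). This is true for a generic family of continuous orders. When there is only one right derivative, it is true for every order that is analytic in its first variable. If each $D_i$ has a nonzero right part, we prove that
$$
\inf\J=\inf_{a<T\le b}\Bigl(\int_a^T\inf_{v\in\R^{n+1}}L(t,v)\,dt+\inf_{y\in\R}\phi(T,y)\Bigr),
$$
and that a pair with $T>a$ is a minimizer exactly when it attains all the infima on the right. At a local minimizer with $a<T<b$, each term of the Euler--Lagrange equations of \cite{TAT} vanishes separately, and the whole Hessian of $L$ in $v$ is positive semidefinite. If only some $D_i$ have a right part, the problem reduces exactly to one with left derivatives. If none has, we obtain nothing new.

The reason is that, by changing $x$ after time $T$, one can give its right derivatives on $[a,T]$ almost arbitrary values. Approximation results of this type were found by Dipierro, Savin and Valdinoci \cite{DSV} for the fractional Laplacian, and were extended to Caputo derivatives of constant order in \cite{Bucur,CDV}. Deriving them from a uniqueness theorem by duality is the method of Ghosh, Salo and Uhlmann \cite{GSU}. Independence is a variable-order analogue of the entanglement principle, known for constant powers of elliptic operators \cite{FL,LL}, where resonant exponents are also an obstruction. We borrow two more ideas: the use of a branch cut to prove uniqueness \cite{GFR,CGFR}, and Zheng's approximate inversion of Abel operators of variable exponent \cite{Zheng}. What we add is a monodromy argument that separates the \emph{values} of the variable orders, the resulting criteria for independence, and their variational consequences.

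Section~\ref{sec:FC} contains the definitions and the criteria for independence (Theorem~\ref{thm:ind}). The main results, Theorems~\ref{thm:global} and \ref{thm:local}, are proved in Section~\ref{sec:HO}. Section~\ref{sec:delay} deals with a time delay, Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:conc} concludes.

\section{Fractional calculus of variable order}\label{sec:FC}

For $i=1,\ldots,n$, let $\alpha_i,\beta_i:[a,b]^2\to(i-1,i)$ be continuous and let $\gamma^i=(\gamma^i_1,\gamma^i_2)\in[0,1]^2$. We write $\theta_i=\beta_i-i+1\in(0,1)$ for the fractional part of $\beta_i$, and $\ii$ for the imaginary unit.

\begin{definition}[Caputo derivatives of variable order \cite{TAT}]
For $x\in C^n([a,b])$, put
\begin{align*}
{}^C_aD_t^{\alpha_i}x(t)&=\int_a^t\frac{(t-s)^{i-1-\alpha_i(t,s)}}{\Gamma(i-\alpha_i(t,s))}\,x^{(i)}(s)\,ds,\\
R_ix(t)={}^C_tD_b^{\beta_i}x(t)&=(-1)^i\int_t^b\frac{(s-t)^{-\theta_i(s,t)}}{\Gamma(1-\theta_i(s,t))}\,x^{(i)}(s)\,ds.
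\end{align*}
The combined derivative is $D_ix=\gamma_1^i\,{}^C_aD_t^{\alpha_i}x+\gamma_2^i\,R_ix$.
\end{definition}

By compactness, the kernels are $O(|s-t|^{\eta-1})$ for some $\eta>0$, so these derivatives are continuous on $[a,b]$. Fix a nonempty set $S\subseteq\{1,\ldots,n\}$ and write $Rx=(R_ix)_{i\in S}$.

\begin{definition}[Independent orders]\label{def:ind}
The family $(\beta_i)_{i\in S}$ is \emph{independent} if, for every $T\in(a,b)$, the only $f\in L^1((a,T);\R^S)$ such that
$\int_a^Tf\cdot Rh\,dt=0$ for all $h\in C_c^\infty(T,b)$ is $f=0$.
\end{definition}

More generally, let $\mu_i$, $i\in S$, be finite signed measures on $[a,T]$. By Fubini's theorem, $\sum_i\int R_ih\,d\mu_i=0$ for all $h\in C_c^\infty(T,b)$ if and only if
\begin{equation}\label{E}
\sum_{i\in S}\frac{d^i}{ds^i}\int\frac{(s-t)^{-\theta_i(s,t)}}{\Gamma(1-\theta_i(s,t))}\,d\mu_i(t)=0\quad\text{on }(T,b).
\end{equation}
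Here and below, such identities are meant in the sense of distributions. For $d\mu_i=\gamma_2^i\,\partial_{i+2}L\,dt$, this is the second Euler--Lagrange equation of \cite[Theorem~3.1]{TAT}.

\begin{definition}[Analyticity in the first variable]
The order $\beta_i$ is \emph{analytic in the first variable} if it extends to a continuous function on $U\times[a,b]$ that is holomorphic in the first variable, where $U\subset\mathbb C$ is an open neighborhood of $[a,b]$.
\end{definition}

This includes all real-analytic orders on $[a,b]^2$ and all continuous orders of the form $\beta_i(s,t)=\beta_i(t)$. After shrinking $U$, we may assume that $U=\Omega+\ii(-\delta,\delta)$ with $\Omega=(a-\delta,b+\delta)$, that $\theta_i$ and $\partial_1\theta_i$ are bounded, and that $\eta\le\operatorname{Re}\theta_i\le1-\eta$ for some $\eta\in(0,1/2)$. By reflection, $\theta_i$ is real on $\Omega\times[a,b]$.

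The first lemma allows us to insert an arbitrary function of the order into \eqref{E}.

\begin{lemma}\label{lem:mono}
Let the $\beta_i$, $i\in S$, be analytic in the first variable and let \eqref{E} hold. Then, for every $g\in C([0,1])$,
\begin{equation}\label{Eg}
\sum_{i\in S}\frac{d^i}{ds^i}\int(s-t)^{-\theta_i(s,t)}g(\theta_i(s,t))\,d\mu_i(t)=0\quad\text{on }(T,b).
\end{equation}
\end{lemma}

\begin{proof}
For an entire function $g$, define with the principal logarithm
$$
\Phi_g(z)=\sum_{i\in S}\frac{d^i}{dz^i}\int e^{-\theta_i(z,t)\log(z-t)}g(\theta_i(z,t))\,d\mu_i(t).
$$
This function is holomorphic on the connected set $U\setminus(-\infty,T]$. By \eqref{E}, it vanishes identically for $g_0(\theta)=1/\Gamma(1-\theta)$.

For $t\in[a,T]$, write $\log(z-t)=\log(z-a)+\operatorname{Log}\frac{z-t}{z-a}$. The last term is single-valued and holomorphic off $[a,T]$. Hence $\Phi_{g_0}$ continues along every path in $U\setminus[a,T]$, and $m$ turns around $[a,T]$ add $2\pi\ii m$ to $\log(z-t)$ for all $t$ at once. The continuation of the zero function is zero. Therefore $\Phi_{g_m}=0$ for
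$$
g_m(\theta)=e^{-2\pi\ii m\theta}g_0(\theta),\qquad m\in\mathbb Z.
$$
The interval $[\eta,1-\eta]$ has length less than $1$, and $g_0$ has no zero in it. By Fej\'er's theorem, the $g_m$ span a dense subspace of $C([\eta,1-\eta];\mathbb C)$. Identity \eqref{Eg} involves only the values of $g$ on this interval and is preserved under uniform limits, so it holds for all continuous $g$.
\end{proof}

Next, we pass from an equation outside $[a,T]$ to Volterra equations with bounded kernels.

\begin{lemma}\label{lem:volt}
Under the hypotheses of Lemma~\ref{lem:mono}, for every $g\in C([0,1])$,
\begin{equation}\label{V}
\sum_{i\in S}\frac{d^i}{dr^i}\int_{\{t>r\}}A_i^g(r,t)\,d\mu_i(t)=0\quad\text{on }\Omega,
\end{equation}
where
$$
A_i^g(r,t)=\int_0^1\frac{\sin\pi\vartheta}{\pi}\,u^{\vartheta-1}(1-u)^{-\vartheta}g(\vartheta)\,du,
\qquad\vartheta=\theta_i(r+u(t-r),t).
$$
Moreover, $A_i^g(t,t)=g(\theta_i(t,t))$, and for $g\equiv1$ the derivative $\partial_1A_i^1$ exists and is bounded.
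\end{lemma}

\begin{proof}
First let $g$ be a polynomial. By Lemma~\ref{lem:mono}, $\Phi_g=0$. Multiply $\Phi_g(s\pm\ii\e)$ by $\chi\in C_c^\infty(\Omega)$, integrate by parts in $s$, and let $\e\downarrow0$. The kernels are dominated by $C|s-t|^{\eta-1}$, which is integrable for $ds\,d|\mu_i|(t)$. For $t<s$, the two limits of $(z-t)^{-\theta_i}$ agree. For $t>s$, they are $(t-s)^{-\theta_i}e^{\mp\ii\pi\theta_i}$. Subtracting gives
\begin{equation}\label{jump}
\sum_{i\in S}(-1)^i\iint_{\{s<t\}}\frac{\sin\pi\theta_i}{\pi}\,(t-s)^{-\theta_i}\,(\partial_1^iG)(s,\theta_i)\,ds\,d\mu_i(t)=0,
\qquad\theta_i=\theta_i(s,t),
\end{equation}
for $G(s,\theta)=\chi(s)g(\theta)$.

Now let $G$ have compact support in $\Omega\times[\eta,1-\eta]$, and let $G$ and all its $s$-derivatives be continuous. Its Bernstein polynomials in $\theta$ are finite sums of products as above. They converge uniformly to $G$, together with their first $n$ derivatives in $s$. Thus \eqref{jump} holds for $G$. Since only $s\le T$ occurs in \eqref{jump}, a cutoff shows that it is enough for $G$ to vanish near the left end of $\Omega$.

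Given $g\in C([0,1])$ and $\psi\in C_c^\infty(\Omega)$, we may therefore take
$$
G(s,\theta)=g(\theta)\int_0^\infty y^{\theta-1}\psi(s-y)\,dy,
\qquad
\partial_1^iG(s,\theta)=g(\theta)\int_{\{r<s\}}(s-r)^{\theta-1}\psi^{(i)}(r)\,dr.
$$
Integrate first in $s$, with $s=r+u(t-r)$. The powers of $t-r$ cancel, and the bound $Cu^{\eta-1}(1-u)^{\eta-1}$ justifies Fubini's theorem. The result is \eqref{V} tested against $\psi$.

The value on the diagonal follows from $B(\theta,1-\theta)=\pi/\sin\pi\theta$. Finally, the $r$-derivative of the integrand of $A_i^1$ is bounded by the integrable function
$C(1+|\log u|+|\log(1-u)|)u^{\eta-1}(1-u)^{\eta-1}$.
\end{proof}

The following resonance is an obstruction to independence.

\begin{lemma}\label{lem:res}
Let $i<j$, let $I\subset(a,b)$ be a compact interval, and let $K\subseteq I$ have positive measure. Suppose that, for some constant $c$, we have $\theta_j=c$ on $[a,b]\times I$ and $\theta_i=c$ on $[a,b]\times K$. Then there are nonzero $f_i,f_j\in L^\infty$, vanishing outside $I$, such that
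$$
\int_I(f_iR_ix+f_jR_jx)\,dt=0\quad\text{for all }x\in C^n([a,b]).
$$
If $K$ contains an interval, they can be chosen in $C^\infty(\R)$.
\end{lemma}

\begin{proof}
Put $m=j-i$ and $\kappa(y)=\one_{\{y>0\}}y^{-c}/\Gamma(1-c)$. For a bounded function $u$ vanishing outside $K$, let $f_j$ be its $m$-fold primitive from $a$. Then $\kappa*f_j$ is of class $C^m$, vanishes near $a$, and has $m$th derivative $\kappa*u$. Choose $u\ne0$ satisfying the $2m$ linear conditions
$$
\int t^lu(t)\,dt=0,\qquad(\kappa*f_j)^{(l)}(b)=0,\qquad 0\le l<m.
$$
If $K$ contains an interval, choose $u$ smooth. Then $f_j$ vanishes outside $I$, and $m$ integrations by parts give
$$
\int_If_jR_jx\,dt=(-1)^j\int_a^b(\kappa*f_j)\,x^{(j)}\,ds=(-1)^i\int_a^b(\kappa*u)\,x^{(i)}\,ds=\int_IuR_ix\,dt.
$$
Take $f_i=-u$.
\end{proof}

\begin{theorem}[Criteria for independence]\label{thm:ind}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the $\beta_i$, $i\in S$, are analytic in the first variable, and that $\beta_j(t,t)-\beta_i(t,t)\ne j-i$ for all $t\in[a,b]$ and all $i<j$ in $S$. Then they are independent. The second hypothesis is void if $S$ has one element.
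\item[(ii)] Continuous orders $\beta_i(s,t)=\beta_i(t)$ fail to be independent if and only if there are $i<j$ in $S$ and an interval $I$ such that $\beta_j$ is constant on $I$ and $\beta_j-\beta_i=j-i$ on a subset of $I$ of positive measure.
\item[(iii)] Real-analytic orders $\beta_i(s,t)=\beta_i(s)$ fail to be independent if and only if two of them are constants that differ by an integer.
\item[(iv)] The independent families contain a dense $G_\delta$ subset of $\prod_{i\in S}C([a,b]^2;(i-1,i))$, endowed with the uniform topology.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' parts of (ii) and (iii) follow from Lemma~\ref{lem:res}. For the rest of (i)--(iii), we suppose that \eqref{E} holds with $d\mu_i=f_i\,dt$ and $f\ne0$, and we derive a contradiction.

\smallskip
(i) Let $t_0\in(a,T]$ be the largest point of the essential support of $f$. The numbers $\theta_i(t_0,t_0)$ are distinct, so the compact sets $\theta_i([t_0-\e,t_0]^2)$ are pairwise disjoint for small $\e>0$. Fix $j\in S$, and take $g=1$ on the $j$th set and $g=0$ on the others. By \eqref{V}, the continuous function
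$$
M(r)=\int_{\{t>r\}}A_j^1(r,t)f_j(t)\,dt
$$
is a polynomial on $(t_0-\e,b)$. It vanishes on $(t_0,b)$, so it is zero. Insert
$A_j^1(r,t)=1-\int_r^t\partial_1A_j^1(\rho,t)\,d\rho$, apply Fubini's theorem and differentiate. We obtain
$$
f_j(r)=\int_r^{t_0}\partial_1A_j^1(r,t)f_j(t)\,dt\quad\text{for a.e. }r\in(t_0-\e,t_0).
$$
By Gronwall's inequality, $f_j=0$ on this interval. As $j$ is arbitrary, this contradicts the choice of $t_0$.

\smallskip
(ii) We start with an observation that is valid for measures. Here $A_i^g(r,t)=g(\theta_i(t))$, so \eqref{V} becomes
$$
\sum_{i\in S}\frac{d^{i-1}}{dt^{i-1}}\bigl[g(\theta_i)\mu_i\bigr]=0\quad\text{on }\R.
$$
By dominated convergence, this also holds for $g=\one_{(c,1]}$ and $g=\one_{\{c\}}$. Put $\mu_k=0$ for $k\notin S$, and let $j$ be the largest index with $\mu_j\ne0$. For each such $g$, define
$$
Y_1=0,\qquad Y_{k+1}(t)=\int_{-\infty}^tY_k(r)\,dr+\int_{(-\infty,t]}g(\theta_k)\,d\mu_k.
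$$
The last identity says that $Y_{j+1}^{(j)}=0$. Since $Y_{j+1}$ vanishes to the left of $a$,
\begin{equation}\label{top}
Y_{j+1}=0,\qquad g(\theta_j)\,d\mu_j=-Y_j\,dt.
\end{equation}
Whatever $g$ is, $Y_j$ is continuous outside the countable set of atoms of the $\mu_k$.

Return to $d\mu_k=f_k\,dt$, so that all $Y_k$ are locally absolutely continuous. By \eqref{top} with $g=1$, the function $f_j$ has a continuous representative, which has no zero in some open interval $I\subset(a,T)$. By \eqref{top} with $g=\one_{(c,1]}$, the function $\one_{\{\theta_j>c\}}$ agrees a.e.\ on $I$ with a continuous function, and so is a.e.\ constant there. This holds for every $c$ and $\theta_j$ is continuous, so $\theta_j$ is constant on $I$.

Let $c$ now be this constant, and take $g=\one_{\{c\}}$. Let $E_k$ be the closed set $\{\theta_k=c\}$ if $k\in S$, and the empty set otherwise. Put $F_k=\one_{E_k}f_k$. Then $Y_{k+1}'=Y_k+F_k$ a.e., and $F_j\ne0$. If the condition in (ii) does not occur, then
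\begin{equation}\label{null}
|E_k\cap\operatorname{int}E_l|=0\quad\text{for }k<l.
\end{equation}
Consider the open sets $O_k=\bigcup_{l=k}^{j+1}\{Y_l\ne0\}$. We claim that almost every point of $O_k$ lies in $\bigcup_{l\ge k}\operatorname{int}E_l$. This is true for $k=j+1$, because $O_{j+1}=\emptyset$.

Assume it for $k+1$. Then $F_k=0$ a.e.\ on $O_{k+1}$, by \eqref{null}. Outside $O_{k+1}$ we have $Y_{k+1}=0$, and hence $Y_{k+1}'=0$ a.e. Therefore
\begin{equation}\label{chain}
Y_{k+1}'=\one_{O_{k+1}}Y_k,\qquad F_k=-\one_{\R\setminus O_{k+1}}Y_k\qquad\text{a.e.}
\end{equation}
Let $Q$ be one of the countably many components of $\{Y_k\ne0\}$. If $t_1<t_2$ belong to $Q\setminus O_{k+1}$, then $\int_{t_1}^{t_2}\one_{O_{k+1}}Y_k\,dt=0$. Since $Y_k$ has a fixed sign on $Q$, the open set $O_{k+1}\cap(t_1,t_2)$ is empty. So $Q\setminus O_{k+1}$ is an interval, possibly empty or a single point. On it $F_k\ne0$ a.e., so its interior lies in the closed set $E_k$. This proves the claim for $k$.

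Thus \eqref{chain} holds for $k=1,\ldots,j$. Starting from $Y_1=0$, it gives $Y_2=\cdots=Y_j=0$. Then $F_j=0$, a contradiction.

\smallskip
(iii) Let $j$ be the largest index with $f_j\ne0$. The functions $P_i(s)=\int_a^T(s-t)^{-\theta_i(s)}f_i(t)\,dt$ are analytic on $(T,b)$. Choose a compact interval $I\subset(T,b)$ such that $\theta_j(I)\cap\theta_i(I)=\emptyset$ whenever $\theta_i\not\equiv\theta_j$. For smooth $g$ supported close to $\theta_j(I)$, identity \eqref{Eg} reads
$$
\sum_{i\le j,\ \theta_i\equiv\theta_j}\bigl(g(\theta_j)P_i\bigr)^{(i)}=0\quad\text{on }I.
$$
If $\theta_j$ is constant, then by hypothesis only $i=j$ occurs, and $P_j^{(j)}=0$ on $I$. Otherwise, given $s\in I$, take $g(\theta)=(\theta-\theta_j(s))^j$ near $\theta_j(s)$. This gives $j!\,\theta_j'(s)^jP_j(s)=0$, so $P_j=0$ on $I$. In both cases, by analyticity, $f_j$ satisfies \eqref{E} with $S$ replaced by $\{j\}$. By (i), $f_j=0$, a contradiction.

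\smallskip
(iv) Fix $T\in(a,b)$. Let $\mathcal G_T$ be the set of families for which $\{Rh:h\in C_c^\infty(T,b)\}$ is dense in $C([a,T];\R^S)$. For fixed $h$, the restriction of $Rh$ to $[a,T]$ depends continuously on the orders. So the condition ``$\|Rh-w\|_\infty<1/m$ for some $h$'' is open. Letting $w$ run over a countable dense set and $m$ over $\mathbb N$, we see that $\mathcal G_T$ is a $G_\delta$.

Every family is a uniform limit of families $q_i(\min\{s,s_0\},t)$, where $s_0\in(T,b)$, the $q_i$ are polynomials with values in $(i-1,i)$ on $[a,b]^2$, and no $q_i(s_0,\cdot)$ is constant. We show that these families belong to $\mathcal G_T$. If one does not, the Hahn--Banach theorem gives measures $\mu_i$, not all zero, satisfying \eqref{E}. They then satisfy \eqref{E} for the orders $q_i(s_0,t)$ on $(s_0,b)$, and on all of $(T,b)$ by analyticity. Hence \eqref{top} applies, with $\theta_j$ a nonconstant polynomial in $t$.

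Taking $g=1$ gives $d\mu_j=f_j\,dt$, with $f_j$ continuous outside the atoms of the $\mu_k$. Choose $t_1\in(a,T)$, not an atom, with $f_j(t_1)\ne0$ and $\theta_j'(t_1)\ne0$. For $g=\one_{(\theta_j(t_1),1]}$, the function $g(\theta_j)f_j$ has different one-sided limits at $t_1$, whereas $Y_j$ is continuous there. This contradicts \eqref{top}.

So $\mathcal G_T$ is dense. The space of families is open in a Banach space, so Baire's theorem shows that $\bigcap_m\mathcal G_{T_m}$ is a dense $G_\delta$ for any sequence $T_m\uparrow b$. Its members are independent: given $T$ and $f$ as in Definition~\ref{def:ind}, extend $f$ by zero to $(a,T_m)$ for some $T_m>T$ and use density.
\end{proof}

Independence gives only weak$^*$ density of the functions $Rh$ in $L^\infty$. The next lemma shows that this is enough for nonconvex integrands of arbitrary growth. We use the Krein--\v Smulian theorem \cite[Section~V.12]{Conway}: a convex subset of the dual of a Banach space is weak$^*$ closed if its intersection with every closed ball is weak$^*$ closed.

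\begin{lemma}\label{lem:relax}
Let $(\beta_i)_{i\in S}$ be independent, let $a<T<b$, and let $\Lambda:[a,T]\times\R^S\to\R$ be continuous. Then, in $[-\infty,\infty)$,
$$
\inf_{h\in C_c^\infty(T,b)}\int_a^T\Lambda(t,Rh(t))\,dt=\int_a^T\inf_{\xi\in\R^S}\Lambda(t,\xi)\,dt.
$$
\end{lemma}

\begin{proof}
Call a subset of $L^\infty=L^\infty((a,T);\R^S)$ \emph{stable} if it contains the limits of its uniformly bounded, a.e.\ convergent sequences. Let $W$ be the smallest stable set containing the vector space $V=\{Rh:h\in C_c^\infty(T,b)\}$.

The set $W$ is a vector space. Indeed, for $v\in V$ and $\lambda\in\R$, the set $\{w:\lambda w+v\in W\}$ is stable and contains $V$, so it contains $W$. Then, for $w\in W$, the same holds for $\{v:\lambda w+v\in W\}$.

The intersection of $W$ with a closed ball of $L^\infty$ is convex. It is closed in $L^2$, because an $L^2$-convergent sequence has an a.e.\ convergent subsequence. Hence it is weakly closed in $L^2$, and so weak$^*$ closed in $L^\infty$. By the Krein--\v Smulian theorem, $W$ is weak$^*$ closed. By independence, no nonzero element of $L^1$ annihilates it. Thus $W=L^\infty$.

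Let $m$ be the infimum on the left. By dominated convergence, the set $\{w:\int_a^T\Lambda(t,w)\,dt\ge m\}$ is stable. It contains $V$, so it is all of $L^\infty$. It remains to check that
\begin{equation}\label{swap}
\inf_{w\in L^\infty}\int_a^T\Lambda(t,w(t))\,dt=\int_a^T\inf_\xi\Lambda(t,\xi)\,dt.
\end{equation}
Let $(\xi_k)$ be a dense sequence. Then $\min_{k\le N}\Lambda(t,\xi_k)=\Lambda(t,w_N(t))$ for a simple function $w_N$. These minima decrease to $\inf_\xi\Lambda(t,\xi)$, and monotone convergence gives \eqref{swap}.
\end{proof}

\section{Variational problems with higher-order derivatives}\label{sec:HO}

We minimize \eqref{J} over all $(x,T)\in C^n([a,b])\times[a,b]$ with prescribed values $x(a),\ldots,x^{(n-1)}(a)$. This is the problem of \cite[Section~3]{TAT}. The Lagrangian $L(t,v_0,\ldots,v_n)$ and the terminal cost $\phi$ are assumed continuous, and $\partial_k$ denotes the derivative in the $k$th argument. Put
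$$
[x](t)=(t,x(t),D_1x(t),\ldots,D_nx(t)),\qquad S=\{i:\gamma_2^i>0\}.
$$
If $L$ does not depend on $v_i$, we may and do take $\gamma^i=(0,0)$. We assume $S\neq\emptyset$. The problem is called \emph{anticipative} if every derivative $D_i$ on which $L$ depends has $i\in S$. The left orders and the weights $\gamma_1^i$ are arbitrary throughout.

Let $\uL$ be the infimum of $L$ over the variables $v_i$, $i\in S$, and let $\ell(t)=\inf_{v\in\R^{n+1}}L(t,v)$. Define
$$
\uJ(x,T)=\int_a^T\uL[x](t)\,dt+\phi(T,x(T)),\qquad
\Psi(T)=\int_a^T\ell(t)\,dt+\inf_{y\in\R}\phi(T,y).
$$
The integrands are upper semicontinuous and bounded above, so both expressions have values in $[-\infty,\infty)$. Note that $\uJ$ contains no right derivative.

\begin{theorem}[Necessary and sufficient optimality conditions for \eqref{J}]\label{thm:global}
Let $(\beta_i)_{i\in S}$ be independent.
\begin{enumerate}
\item[(a)] We have $\inf\J=\inf\uJ$. An admissible pair $(x,T)$ with $T>a$ minimizes $\J$ if and only if it minimizes $\uJ$ and $L[x]=\uL[x]$ on $[a,T]$.
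\item[(b)] Suppose that the problem is anticipative. Then
\begin{equation}\label{value}
\inf_x\J(x,T)=\Psi(T)\quad(a<T<b),\qquad\inf\J=\inf_{a<T\le b}\Psi(T).
\end{equation}
An admissible pair $(x,T)$ with $T>a$ minimizes $\J$ if and only if
\begin{equation}\label{char}
\begin{cases}
L[x](t)\le L(t,v)&\text{for all }t\in[a,T],\ v\in\R^{n+1},\\
\phi(T,x(T))\le\phi(T,y)&\text{for all }y\in\R,\\
\Psi(T)\le\Psi(T')&\text{for all }T'\in(a,b].
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x$ be admissible, $a<T<b$ and $h\in C_c^\infty(T,b)$. Then $x+h$ is admissible, and
\begin{equation}\label{ext}
h=0,\qquad D_ih=\gamma_2^iR_ih\qquad\text{on }[a,T].
\end{equation}
Let $\Lambda(t,\xi)$ be obtained from $L[x](t)$ by adding $\gamma_2^i\xi_i$ to the variable $v_i$ for each $i\in S$. Lemma~\ref{lem:relax} gives
\begin{equation}\label{fixed}
\inf_{h\in C_c^\infty(T,b)}\J(x+h,T)=\uJ(x,T).
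\end{equation}
Consequently,
$$
\inf\J\le\uJ(x,T)\le\J(x,T).
$$
These inequalities are trivial for $T=a$. They extend to $T=b$, because $\uL[x]$ is bounded above, so that $\uJ(x,T)\to\uJ(x,b)$ as $T\uparrow b$ by monotone convergence.

Hence the two infima agree. Moreover, $(x,T)$ minimizes $\J$ if and only if it minimizes $\uJ$ and $L[x]=\uL[x]$ a.e.\ on $[a,T]$. In that case, for each fixed $\xi$, the inequality $\Lambda(t,0)\le\Lambda(t,\xi)$ holds a.e., and therefore everywhere on $[a,T]$ by continuity.

(b) Here $\uL$ depends only on $(t,v_0)$. Fix $T\in(a,b]$, $y\in\R$ and $w=(w_0,\ldots,w_n)\in L^\infty((a,T);\R^{n+1})$. There are uniformly bounded admissible curves $x_m$ with $x_m(T)=y$ and $x_m\to w_0$ a.e.\ on $[a,T]$. To build them, mollify $w_0$ and use cutoffs with shrinking supports to join it to the Taylor polynomial of the initial data near $a$, and to the constant $y$ near $T$. Then
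$$
\uJ(x_m,T)\le\int_a^TL(t,x_m,w_1,\ldots,w_n)\,dt+\phi(T,y)\longrightarrow\int_a^TL(t,w)\,dt+\phi(T,y).
$$
Take the infimum over $w$ and $y$, using \eqref{swap} for $L$. Since also $\uJ(x,T)\ge\Psi(T)$, we get $\inf_x\uJ(x,T)=\Psi(T)$. With \eqref{fixed}, this proves the first formula in \eqref{value}. The second follows from (a), because $\J(x,a)=\lim_{T\downarrow a}\J(x,T)\ge\inf\Psi$.

Finally, $\J(x,T)\ge\Psi(T)\ge\inf\Psi=\inf\J$ for $T>a$. Equality in the first inequality is equivalent to the first two conditions of \eqref{char}, where continuity again removes the exceptional null set. Equality in the second is the third condition.
\end{proof}

We turn to local minimizers. One may use the norm of \cite{TAT} or any other norm, since only variations along straight lines are needed.

\begin{theorem}[Necessary conditions for local minimizers of \eqref{J}]\label{thm:local}
Let $(\beta_i)_{i\in S}$ be independent, let $L$ and $\phi$ be of class $C^1$, and let $(x,T)$ be a local minimizer with $a<T<b$. Then
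\begin{equation}\label{split}
\partial_{i+2}L[x](t)=0\qquad\text{for all }t\in[a,T]\text{ and }i\in S.
\end{equation}
If the problem is anticipative, then also
\begin{equation}\label{split2}
\partial_2L[x]=0\ \text{ on }[a,T],\qquad\partial_2\phi(T,x(T))=0,\qquad L[x](T)+\partial_1\phi(T,x(T))=0.
\end{equation}
If in addition $L$ and $\phi$ are of class $C^2$, then $\partial_2^2\phi(T,x(T))\ge0$, and the matrix
$H(t)=\bigl(\partial_{i+2}\partial_{j+2}L[x](t)\bigr)_{i,j=0}^n$
is positive semidefinite for all $t\in[a,T]$.
\end{theorem}

\begin{proof}
For $h\in C^n([a,b])$ with zero initial data, the derivative of $\e\mapsto\J(x+\e h,T)$ vanishes at $0$:
\begin{equation}\label{first}
\int_a^T\Bigl(\partial_2L[x]\,h+\sum_{i=1}^n\partial_{i+2}L[x]\,D_ih\Bigr)dt+\partial_2\phi(T,x(T))\,h(T)=0.
\end{equation}
For $h\in C_c^\infty(T,b)$, by \eqref{ext}, this reads $\int_a^Tf\cdot Rh\,dt=0$ with $f_i=\gamma_2^i\partial_{i+2}L[x]$. Independence and continuity give \eqref{split}.

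In the anticipative case, the sum in \eqref{first} is now zero. Taking first $h\in C_c^\infty(a,T)$, and then $h$ with $h(T)=1$, we get the first two identities of \eqref{split2}. Varying $T$ gives $L[x](T)+\partial_1\phi+\partial_2\phi\,x'(T)=0$, and hence the third.

For data of class $C^2$, the second variation is nonnegative. It is itself a functional of the form \eqref{J} at the fixed time $T$, with zero initial data, Lagrangian $v\cdot H(t)v$ and terminal cost $cy^2$, where $c=\partial_2^2\phi(T,x(T))$. The first formula of \eqref{value} yields
$$
0\le\int_a^T\inf_v\,v\cdot H(t)v\,dt+\inf_y\,cy^2.
$$
Each infimum is either $0$ or $-\infty$. So $c\ge0$ and $H(t)\ge0$ a.e., and then everywhere by continuity.
\end{proof}

\begin{remark}
Whenever the Riemann--Liouville derivatives used in \cite[Theorem~3.1]{TAT} exist, \eqref{split} makes every summand with index $i\in S$ vanish in the equations and transversality conditions of that theorem. In the anticipative case, \eqref{split2} accounts for all the remaining terms. Theorems~\ref{thm:global} and \ref{thm:local} do not require those derivatives to exist.
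\end{remark}

\section{Variational problems with time delay}\label{sec:delay}

Let $n=1$ and $\sigma>0$, and put $[x]_\sigma(t)=(t,x(t),D_1x(t),x(t-\sigma))$. As in \cite[Section~4]{TAT}, consider
\begin{equation}\label{Jd}
\J(x,T)=\int_a^TL[x]_\sigma(t)\,dt+\phi(T,x(T)),
\end{equation}
where $x\in C^1([a-\sigma,b])$ is prescribed on $[a-\sigma,a]$, and $L,\phi$ are of class $C^1$. The fractional operators disappear from the conditions of \cite[Theorem~4.1]{TAT} as well.

\begin{theorem}[Necessary optimality conditions for \eqref{Jd}]
Let $\gamma_2^1>0$ and let $\beta_1$ be independent, for instance analytic in the first variable. If $(x,T)$ is a local minimizer with $a<T<b$, then
\begin{align*}
\partial_3L[x]_\sigma(t)&=0&&\text{for }a\le t\le T,\\
\partial_2L[x]_\sigma(t)+\partial_4L[x]_\sigma(t+\sigma)&=0&&\text{for }a<t<T-\sigma,\\
\partial_2L[x]_\sigma(t)&=0&&\text{for }\max\{a,T-\sigma\}\le t\le T,
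\end{align*}
and $\partial_2\phi(T,x(T))=0=L[x]_\sigma(T)+\partial_1\phi(T,x(T))$. If $(x,T)$ is a global minimizer with $T>a$, then $D_1x(t)$ minimizes $L(t,x(t),\cdot,x(t-\sigma))$ for every $t\in[a,T]$.
\end{theorem}

\begin{proof}
A variation $h\in C_c^\infty(T,b)$ changes neither $x(t)$ nor $x(t-\sigma)$ for $t\le T$. The proofs of \eqref{split} and of Theorem~\ref{thm:global}(a) therefore apply, and give the first identity and the last assertion. The first variation then reduces to
$$
\int_a^T\partial_2L[x]_\sigma(t)\,h(t)\,dt+\int_a^{\max\{a,T-\sigma\}}\partial_4L[x]_\sigma(t+\sigma)\,h(t)\,dt+\partial_2\phi(T,x(T))\,h(T)=0
$$
for all $h\in C^1$ vanishing on $[a-\sigma,a]$. Take $h\in C_c^\infty(a,T)$, then take $h(T)=1$, and finally vary $T$.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples apply the results of Section~\ref{sec:HO}. The last two show that the hypothesis on the orders cannot be dropped.

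\begin{example}
Let $a=0$, $b>1$ and $\gamma_2^n>0$, and let $\beta_n$ be real analytic on $[0,b]^2$. Take the initial data from a polynomial $p$ of degree at most $n-1$, and let $0\ne w\in C_c^\infty(0,1)$. Consider
$$
\J_\e(x,T)=\int_0^T\bigl[(D_nx-\e w)^2+(x-p)^2-t-1\bigr]dt+T^2.
$$
For $\e=0$ this is \cite[Example~5.1]{TAT}, with minimizer $(p,1)$. For every $\e$ we have $\Psi(T)=T^2/2-T$, so $\inf\J_\e=-1/2$. By \eqref{char}, a minimizer has $T=1$, and $x=p$ and $D_nx=\e w$ on $[0,1]$. But if $x=p$ on $[0,1]$, then for $t\in(0,1)$ the derivative $D_nx(t)$ is an integral over $s\in[1,b]$ of a kernel analytic in $t$. It is thus analytic on $(0,1)$, and $w$ is not. So there is no minimizer for any $\e\ne0$.
\end{example}

\begin{example}
Let $n=1$, $[a,b]=[0,2]$, $\alpha_1=\beta_1=1/2$, $x(0)=0$, and
$$
\J(x,T)=\int_0^T\bigl[(D_1x)^2-\tfrac14x^2\bigr]dt+(T-1)^2.
$$
The pair $(0,1)$ satisfies all the conditions of \cite[Theorem~3.1]{TAT}. Since $L$ is strongly convex in $v_1$, it also satisfies the Legendre and Weierstrass conditions. For $\gamma^1=(1,0)$ it is a global minimizer: $x$ is the Riemann--Liouville integral of order $1/2$ of $D_1x$, so Young's inequality gives $\int_0^Tx^2\le\frac8\pi\int_0^T(D_1x)^2$. If $\gamma_2^1>0$, however small, Theorem~\ref{thm:local} shows that it is not even a local minimizer, and Theorem~\ref{thm:global} gives $\inf\J=-\infty$.
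\end{example}

\begin{example}
Let the orders and $f=(f_i,f_j)$ be as in Lemma~\ref{lem:res}. Take $\gamma^i=\gamma^j=(0,1)$ and zero initial data. Choose $t_1<T_0<b$ with $I\subset(a,t_1)$, and $w\in C_c^\infty((a,t_1);\R^2)$ with $\int f\cdot w\,dt\ne0$. Put
$$
m=\frac{\bigl(\int f\cdot w\,dt\bigr)^2}{\|f\|_2^2},\qquad L=|(v_i,v_j)-w(t)|^2,\qquad\phi=m\,\frac{(T-T_0)^2}{(T_0-t_1)^2}.
$$
For $T\ge t_1$, Lemma~\ref{lem:res} and the Cauchy--Schwarz inequality give $\J\ge m$. For $T<t_1$, we have $\J\ge\phi\ge m$. Since $\inf\Psi=0$, formula \eqref{value} fails. If $K$ contains an interval, take $f$ smooth and $w=f$. Then $(0,T_0)$ is a minimizer with $\partial_{j+2}L=-2f_j\ne0$, so \eqref{split} fails too.

Hence, for the orders in Theorem~\ref{thm:ind}(ii) and (iii), independence is necessary and sufficient for \eqref{value} to hold for all anticipative problems with those right orders.
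\end{example}

\begin{example}
Let $n=1$, $[a,b]=[0,4]$, $\gamma^1=(0,1)$ and $x(0)=0$. For $y\ge1$, the function $\theta\mapsto y^{-\theta}/\Gamma(1-\theta)$ decreases from $1$ to $0$ on $(0,1)$, with negative derivative. By the implicit function theorem, there is $\vartheta\in C^\infty(\R;(0,1))$ such that
$$
\kappa(y)=\one_{\{y>0\}}\frac{y^{-\vartheta(y)}}{\Gamma(1-\vartheta(y))}
$$
equals $1/2$ for $y\ge1$. Let $\beta_1(s,t)=\vartheta(s-t)$, and take $0\ne f\in C_c^\infty(0,1)$ with $\int f\,dt=0$. Then $q=\kappa*f$ belongs to $C_c^\infty(0,2)$, and for every $x\in C^1$,
$$
\int_0^1fD_1x\,dt=-\int_0^4qx'\,ds=\int_0^2q'x\,ds.
$$
Put $m=\|f\|_2^2+\|q'\|_2^2$, $L=(v_1-f(t))^2+(v_0+q'(t))^2$ and $\phi=m(T-3)^2$. For $T\ge2$ the cross terms cancel, so $\J\ge m$. For $T<2$, we have $\J\ge\phi\ge m$. Thus $(0,3)$ is a minimizer, although $\partial_3L=-2f\ne0$. So analyticity in Theorem~\ref{thm:ind}(i) cannot be weakened to $C^\infty$ regularity, and Theorem~\ref{thm:ind}(iv) does not extend to all continuous orders.
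\end{example}

\section{Conclusion}\label{sec:conc}

When the terminal time is free, the part of the curve after that time acts as a cost-free control on the right Caputo derivatives. For independent orders, this turns the necessary conditions of \cite{TAT} into an exact reduction to a problem with left derivatives and, in the anticipative case, into a pointwise characterization of the minimizers. Independence is generic among continuous orders, and was determined exactly for two classes of orders of one variable. One case that we have not settled is that of several analytic orders of two variables whose fractional parts meet on the diagonal.

\begin{thebibliography}{99}\small

\bibitem{ATT} R. Almeida, D. Tavares and D. F. M. Torres, \emph{The Variable-Order Fractional Calculus of Variations}, Springer, 2019.

\bibitem{BF} L. Bourdin and R. A. C. Ferreira, Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints, arXiv:2005.05609.

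\bibitem{Bucur} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, ESAIM Control Optim. Calc. Var. 23 (2017), 1361--1380.

\bibitem{CDV} A. Carbotti, S. Dipierro and E. Valdinoci, Local density of Caputo-stationary functions of any order, arXiv:1809.04005.

\bibitem{Conway} J. B. Conway, \emph{A Course in Functional Analysis}, 2nd ed., Springer, 1990.

\bibitem{CGFR} G. Covi, M. \'A. Garc\'ia-Ferrero and A. R\"uland, On the Calder\'on problem for nonlocal Schr\"odinger equations with homogeneous, directionally antilocal principal symbols, arXiv:2109.14976.

\bibitem{DSV} S. Dipierro, O. Savin and E. Valdinoci, All functions are locally $s$-harmonic up to a small error, J. Eur. Math. Soc. 19 (2017), 957--966.

\bibitem{FL} A. Feizmohammadi and Y.-H. Lin, Entanglement principle for the fractional Laplacian with applications to inverse problems, arXiv:2412.13118.

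\bibitem{GFR} M. \'A. Garc\'ia-Ferrero and A. R\"uland, On two methods for quantitative unique continuation results for some nonlocal operators, arXiv:2003.06402.

\bibitem{GSU} T. Ghosh, M. Salo and G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, Anal. PDE 13 (2020), 455--475.

\bibitem{LL} Y.-H. Lin and H. Liu, Sharp entanglement and decay thresholds for fractional elliptic operators, arXiv:2611.34585.

\bibitem{MT} A. B. Malinowska and D. F. M. Torres, Fractional calculus of variations for a combined Caputo derivative, Fract. Calc. Appl. Anal. 14 (2011), 523--537.

\bibitem{Riewe} F. Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, Phys. Rev. E 53 (1996), 1890--1899.

\bibitem{SR} S. G. Samko and B. Ross, Integration and differentiation to a variable fractional order, Integral Transforms Spec. Funct. 1 (1993), 277--300.

\bibitem{TAT15} D. Tavares, R. Almeida and D. F. M. Torres, Optimality conditions for fractional variational problems with dependence on a combined Caputo derivative of variable order, Optimization 64 (2015), 1381--1391.

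\bibitem{TAT} D. Tavares, R. Almeida and D. F. M. Torres, Combined fractional variational problems of variable order and some computational aspects, J. Comput. Appl. Math. 339 (2018), 374--388; arXiv:1704.06486.

\bibitem{YYM1} Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov, The Euler--Lagrange and Legendre necessary conditions for fractional calculus of variations, arXiv:2506.06736.

\bibitem{YYM2} Shakir Sh. Yusubov, Shikhi Sh. Yusubov and E. N. Mahmudov, Isoperimetric problem and Weierstrass necessary condition for fractional calculus of variations, arXiv:2506.12926.

\bibitem{Zheng} X. Zheng, Approximate inversion for Abel integral operators of variable exponent and applications to fractional Cauchy problems, arXiv:2110.00752.

\end{thebibliography}

\end{document}
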